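# A single policy for robot motion planning in unknown strong flows with zero-shot generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether one control policy can bring a robot safely to its goal in every environment when the unknown disturbance is much stronger than the robot's actuation. The setting is Zermelo's navigation problem, with a time-varying incompressible disturbance of small mean drift and unknown, separated spherical obstacles. We construct a randomized policy that needs no training, never measures the disturbance, and senses obstacles only locally. In every such environment it avoids collision, arrives almost surely, and has expected arrival time linear in the initial distance. Without obstacles, the leading constant equals the best worst-case constant of a planner that knows the entire future of the disturbance. We also show that no deterministic policy can guarantee arrival and that a polynomial additive delay is unavoidable.

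## 1. Introduction

A motion planner must often cope with disturbances that are unknown when it is designed. Robust methods (e.g., [11]) keep the robot near a nominal path, which requires enough actuation to oppose the disturbance. Underwater gliders and small aerial vehicles often lack it. The standard model for this regime is Zermelo's navigation problem [20], in which a vehicle of bounded speed is carried by a flow. When the flow is strong, steering in a fixed direction or straight at the goal can leave the vehicle trapped in an eddy [3,16]. Learned and predictive policies have therefore been studied numerically [3,13,15].

Zero-shot generalization requires one policy to work in unseen environments without adaptation. PAC-Bayes control [10] bounds the expected cost of a trained policy over a distribution of environments. Yuan, Xu and Zhu [19] develop the federated algorithm FedGen and bound the arrival time and safe arrival rate of its policies. On a Zermelo problem with random obstacles and disturbances, they observe a safe arrival rate of about 94%. These guarantees compare a policy with its own empirical cost or with the best member of a policy class. They do not say whether any single policy arrives reliably, and they hold only for the training distribution. Time-varying environments are listed as future work in [19].

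Much more is known when the disturbance is given. Reachability in strong incompressible flows is studied in [4,5,6,7,9]. The closest result is due to Burago, Ivanov and Novikov [5, Corollary 1.3]. Suppose a time-varying flow is bounded, locally Lipschitz and incompressible, and its averages over cubes of some fixed size have norm at most $\Delta<1$. Then a unit-speed vehicle can reach a point at distance $\|x\|$ in time $(1+\varepsilon)\|x\|/(1-\Delta)+C_\varepsilon$. The proof tracks the volume of the reachable set, so the resulting control depends on the whole flow, including its future.

**Contribution statement.** We show that the same speed can be guaranteed with no knowledge of the flow.

- (C1) One randomized policy, DitherNav, achieves safe arrival with probability one in each admissible environment. It does not depend on the strength, length scale or distribution of the disturbance.
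- (C2) Without obstacles, its expected arrival time is at most $(1+\varepsilon)\|x\|/(1-\Delta)$ plus a polynomial in the parameters of the disturbance. With obstacles, the speed $1$ is replaced by any prescribed number below an explicit separation constant. Unbounded Gaussian disturbances are also covered.
- (C3) The constant $1/(1-\Delta)$ is optimal, and both randomization and a polynomial additive term are necessary.

**Distinction statement.** To our knowledge, no earlier policy with bounded control is guaranteed to arrive in this regime without knowing the flow. Compared with [5], we allow obstacles and unbounded flows. On the other hand, we restrict the growth of the gradient, and we reach a ball rather than a point at a prescribed time.

Several ideas are borrowed. Controlling a random motion through its entropy growth goes back to Nash [12]; see [2] for entropy increments and [17] for divergence-free drifts. In stationary incompressible flows, the mean velocity of a passive particle is classical [14], whereas we need a bound for each fixed flow and starting point. Working backward from the goal is used for reachable sets in [5, Lemma 3.3]. Divergence-free obstacle avoidance appears in [18], and noise is used to overcome topological obstructions to navigation in [8].

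*Notations.* We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathcal B(x,r)$ for a closed ball, and $|A|$ for Lebesgue measure. The tiling of $\mathbb R^n$ by the cubes $L(k+[0,1)^n)$, $k\in\mathbb Z^n$, is $\mathcal Q_L$. The entropy of a density is $H(p)\triangleq-\int p\log p$. Positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on the design constants $n,r_0,\beta,\nu$ introduced below, unless stated otherwise.

## 2. Problem Formulation

This section describes the robot, the admissible environments and the objective.

### 2.1 Environment-specific motion planning

Fix $n\geq2$, $r_0\in(0,1]$ and $\beta>1$. As in [19], an environment $E$ consists of a disturbance $d_E$, an obstacle region $\mathcal X_{O,E}$ and a goal region. Write $F\triangleq\mathbb R^n\setminus\mathcal X_{O,E}$ for the free region. We place the origin so that the goal is $\mathcal X_G\triangleq\mathcal B(0,r_0)\subset F$. The dynamics are
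$$\dot x_t=u_t+d_E(t,x_t),\qquad \|u_t\|\leq1,\qquad x_0=x_{int}\in F. \tag{1}$$
The arrival time $t_E$ is the first time the robot is in $\mathcal X_G$. It is infinite if this never happens or if the robot first touches an obstacle.

**Assumption 2.1** *(Separated obstacles).* The set $\mathcal X_{O,E}$ is a possibly empty or infinite union of balls $\mathcal B(z_j,r_j)$ with $r_j\in[r_0,1]$. Their *collars* $\mathcal C_j\triangleq\mathcal B(z_j,\beta r_j)$ are pairwise disjoint. ∎

**Assumption 2.2** *(Incompressible disturbance).* The field $d_E$ and its spatial Jacobian $\nabla d_E$ are continuous on $[0,\infty)\times\overline F$. Moreover, $\operatorname{div}d_E=0$ and $d_E$ is tangent to the obstacles. ∎

Fix a *cruise speed* $\nu\in(0,1-\beta^{1-n})$. For the obstacle-free problem, take $\nu=1$. The strength and the mean drift of the disturbance in a window of size $W$ are
$$\Lambda_E(W)\triangleq\sup_{t\leq W,\ \|x\|\leq W}\big(\|d_E(t,x)\|+\|\nabla d_E(t,x)\|\big),$$
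$$\Delta_E(L,W)\triangleq\sup_{t\leq W}\ \sup_{Q\in\mathcal Q_L,\ Q\subset\mathcal B(0,W)}\Big\|\frac1{L^n}\int_{Q\cap F}d_E(t,x)\,dx\Big\|.$$
Put $\Delta_E\triangleq\sup_{m\geq2}\limsup_{L\to\infty}\Delta_E(L,L^m)$, where $L$ runs over the integers.

**Assumption 2.3** *(Slow growth and small mean drift).* For every $\gamma>0$, $W^{-\gamma}\Lambda_E(W)\to0$ as $W\to\infty$. Moreover, $\Delta_E<\nu$. ∎

Only large-scale averages are required to be small. Pointwise, the disturbance may exceed the robot's speed by any factor.

### 2.2 Robot motion planning with zero-shot generalization

The robot observes its position. While it is in a collar $\mathcal C_j$, it also observes $(z_j,r_j)$. A policy chooses $u_t$ from a clock, the observations so far and private random numbers, in such a way that (1) has a unique solution. The environment may be chosen with knowledge of the policy, but not of its random numbers.

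The objective is one policy with a small arrival time in *every* environment satisfying Assumptions 2.1–2.3. Such a policy generalizes to all distributions over these environments at once. Unless stated otherwise, $E$ is fixed and probabilities refer to the policy's random numbers.

## 3. Algorithm Statement

This section presents the policy, states its guarantees and discusses their scope.

### 3.1 The DitherNav algorithm

The robot holds each heading for a long time and adds a small random dither. Close to the goal, it repeatedly guesses a place from which the flow will carry it in.

#### 3.1.1 Steering fields

Choose a smooth function $\psi:[0,1]\to[0,\nu]$ with $0\leq\psi'\leq1$, such that $\psi(z)=z$ near $0$ and $\psi=\nu$ on a neighborhood of $[1-\beta^{1-n},1]$. Let $\chi(\varrho)\triangleq\psi(1-\varrho^{1-n})$. Choose also a smooth $\zeta:[1,\beta]\to[0,1]$ equal to $1$ near $1$ and to $0$ near $\beta$.

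For $x\in\mathcal C_j\cap\overline F$, let $\varrho\triangleq\|x-z_j\|/r_j$ and $\omega\triangleq(x-z_j)/\|x-z_j\|$, and define
$$K(x)\triangleq\chi(\varrho)I+\frac{\varrho\chi'(\varrho)}{n-1}(I-\omega\omega^\top),\qquad\varphi(x)\triangleq\zeta(\varrho)\omega. \tag{2}$$
Outside the collars, set $K\triangleq\nu I$ and $\varphi\triangleq0$. The matrix $K$ bends a constant heading around an obstacle without changing volumes. The field $\varphi$ points away from the obstacle. Both are computed from the current observation.

#### 3.1.2 Motion primitives

An integer *scale* $s\geq2$ determines the parameters in Table 1.

| Symbol | Role |
|---|---|
| $\tau=s^{-4}$ | duration of a step |
| $\delta=s^{-2}$ | clearance from obstacles |
| $N=s^{50n}$ | number of steps in a leg |
| $\ell=sN$ | homing accuracy |
| $M=\ell^{6n}$ | search radius |
| $R=M^{5n}=s^q$, where $q\triangleq30n^2(50n+1)$ | range of an epoch |

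*Table 1. Parameters at scale $s$.*

There are four primitives.

- **Step**$(b)$, for $\|b\|\leq1-1/s$. Draw $\xi$ uniformly from $\mathcal B(0,1)$ and apply $u=K(x)(b+\xi/s)$ for time $\tau$.
- **Retreat.** Apply $u=\varphi(x)$ for time $4\delta$.
- **Leg**$(y)$. Let $v$ be the unit vector from the current position to $y$, chosen arbitrarily if they coincide. Run Retreat, then run Step$((1-1/s)v)$ $N$ times. A leg lasts $h\triangleq4\delta+N\tau$.
- **Home**$(y)$. Repeat Leg$(y)$ until interrupted.

#### 3.1.3 Cruise and search

> **Algorithm 1** DitherNav
>
> 1. Set $s\leftarrow\max\{2,\lceil\|x_{int}\|^{1/q}\rceil\}$.
> 2. *(Cruise.)* Run Home$(0)$ until $\|x\|\leq\ell$ or time $sR$ has elapsed.
> 3. *(Search.)* Make $M^{2n+3}$ *attempts*, each as follows.
>    - Draw $y$ uniformly from $\mathcal B(0,M)$ and $k$ uniformly from $\{1,\dots,M\}$.
>    - Run Home$(y)$ for time $3sM+(M-k)\tau$.
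>    - Run Retreat, then run Step$(0)$ $k$ times.
> 4. Set $s\leftarrow s^2$ and return to Line 2.

All draws are independent. One pass through Lines 2–3 is an *epoch*. The duration of an attempt does not depend on $(y,k)$. For the analysis, the algorithm keeps running after the goal is visited.

### 3.2 Performance guarantees

The main result holds separately for each environment and each initial state.

**Theorem 3.1.** *Suppose Assumptions 2.1–2.3 hold. For every $x_{int}\in F$, Algorithm 1 satisfies $\|u_t\|\leq1$ and has the following properties.*

*(T1, Safety). The robot never touches an obstacle, whatever the random draws.*

*(T2, Almost-sure arrival). The time $t_E$ is finite almost surely, and all its moments are finite.*

*(T3, Speed). Let $0<\sigma<\nu-\Delta_E$. If $\|x_{int}\|$ exceeds a threshold depending on $E$ and $\sigma$, then*
$$\mathbb E[t_E]\leq\frac{\|x_{int}\|}{\sigma},\qquad P\Big(t_E>\frac{\|x_{int}\|}{\sigma}\Big)\leq\exp\big(-\|x_{int}\|^{1/q}\big).$$

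*(T4, Uniform arrival time). Suppose $\Lambda_E(\infty)\leq\Lambda$ and $\Delta_E(L,\infty)\leq\Delta<\nu$ for some $\Lambda,L\geq1$. Then, for all $\varepsilon\in(0,1]$,*
$$\mathbb E[t_E]\leq(1+\varepsilon)\frac{\|x_{int}\|}{\nu-\Delta}+C\Big(\frac{\Lambda L}{\varepsilon(\nu-\Delta)}\Big)^{4q+4}.\qquad∎$$

In particular, with no obstacles and vanishing mean drift, the robot is asymptotically at least as fast as in still water, however strong the flow.

The next result concerns random environments, the setting of [19].

**Corollary 3.2** *(Generalized safety).* *If almost every environment drawn from a distribution $\mathcal P_E$ satisfies Assumptions 2.1–2.3, then the safe arrival rate of Algorithm 1 is one, for every distribution of initial states in $F$.*

*This applies when there are no obstacles and $d_E$ is a divergence-free Gaussian field such that:*

- *it is stationary and almost surely $C^1$ in $(t,x)$;*
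- *its mean $\bar d$ satisfies $\|\bar d\|<1$;*
- *its equal-time covariance decays at least as fast as $\|x\|^{-\alpha}$ for some $\alpha>0$.*

*In that case $\Delta_E\leq\|\bar d\|$ almost surely, whatever the variance.* ∎

The last theorem shows which features of Theorem 3.1 cannot be improved.

**Theorem 3.3.** *Consider the obstacle-free problem, with $x_{int}\notin\mathcal X_G$.*

*(T5, Optimal speed). For each $\Delta\geq0$ there is a constant disturbance of norm $\Delta$ under which every control has $t_E\geq(\|x_{int}\|-r_0)/(1-\Delta)$ if $\Delta<1$, and $t_E=\infty$ otherwise.*

*(T6, Necessity of randomization). For every deterministic policy and every $x_{int}$, there is an environment in which $t_E=\infty$, although $\Lambda_E(\infty)\leq C$ and $\Delta_E(L,\infty)\leq CL^{-n}$ for all $L$. This remains true if the robot also observes $d_E$ within unit distance.*

*(T7, Necessity of a polynomial delay). Let $L\geq8$ and $\|x_{int}\|=L/2$. There is a random incompressible disturbance, supported in $\mathcal B(0,4L)$ and with $\Lambda_E(\infty)\leq CL$, under which every policy has mean arrival time at least $cL^{n-1}$. This remains true if the policy knows the distribution and observes the whole past of $d_E$. A planner that knows the future of $d_E$ arrives by time $2L$.* ∎

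### 3.3 Discussion

*(Role of the dither).* While the heading is fixed, every realization of the closed loop preserves volume. The entropy of the position therefore cannot decrease. It can grow only logarithmically in time, because speed is bounded, so most steps gain almost no entropy. At those steps the density of the position is locally almost constant, and the robot feels only the spatial average of the disturbance. Re-aiming continuously would contract volume and break this argument.

*(What training can add).* The optimality in (T5) is a worst-case statement. For a particular distribution, a trained policy may be faster because it rides favorable currents [3]. Theorem 3.1 shows that safe arrival and the worst-case speed require no data.

*(Scope).* Incompressibility cannot be dropped, since a compactly supported outflow of speed $2$ around the goal defeats every control. The model (1) has velocity control and no walls, so it does not cover the steering-limited car simulated in [19]. The exponents in Table 1 are chosen to keep the proofs short and are far too large for implementation.

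## 4. Proofs

### 4.1 Proof of Theorem 3.1

Section 4.1.1 proves safety. Section 4.1.2 shows that a small entropy gain forces a locally flat density. Section 4.1.3 uses this forward in time to analyze homing, and Section 4.1.4 uses it backward in time to analyze the search. Section 4.1.5 combines the epochs.

Let $\kappa(x)$ be the distance from $x$ to $\mathcal X_{O,E}$, and let $F_\delta\triangleq\{x:\kappa(x)\geq\delta\}$.

#### 4.1.1 Preliminary results and proof of (T1)

**Lemma 4.1.** *The fields $K$ and $\varphi$ are smooth on $\overline F$, with first and second derivatives bounded by $C$. Moreover:*

1. *$K$ is symmetric and $c\min\{\kappa,1\}I\preceq K\preceq I$.*
2. *For every $a\in\mathbb R^n$, the field $Ka$ is divergence-free and tangent to the obstacles.*
3. *For every unit vector $v$ and every $Q\in\mathcal Q_s$, $\int_{Q\cap F}v^\top Kv\geq\nu s^n-Cs^{n-1}$.*
4. *The function $f\triangleq\operatorname{tr}(\nabla\varphi\,K)$ is bounded by $C$ and vanishes outside the collars. It integrates to zero over each $\mathcal C_j\cap F$, and $f\geq1/2$ wherever $\kappa\leq c$.*

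**Proof.** The derivative bounds follow from $r_j\geq r_0$. Put
$$\chi_1\triangleq\frac{\varrho\chi'}{n-1}=\psi'(1-\varrho^{1-n})\,\varrho^{1-n}.$$
In a collar, the eigenvalues of $K$ are $\chi$ and $\chi+\chi_1$. We have $c\min\{\kappa,1\}\leq\chi\leq1-\varrho^{1-n}$ and $0\leq\chi_1\leq\varrho^{1-n}$. This gives part 1.

Since $Ka=(\chi+\chi_1)a-\chi_1(\omega\cdot a)\omega$,
$$r_j\operatorname{div}(Ka)=(\omega\cdot a)\big(\chi'-(n-1)\chi_1/\varrho\big)=0.$$
Also $\omega\cdot Ka=\chi\,\omega\cdot a$, which vanishes at $\varrho=1$. This gives part 2.

The divergence theorem applied to $(v\cdot(x-z_j))Kv$ gives $\int_{\mathcal C_j\cap F}v^\top Kv=\nu|\mathcal C_j|$. The collars that meet $\partial Q$ occupy volume at most $Cs^{n-1}$, and the integrand is nonnegative on them. This gives part 3.

By part 2, $f=\operatorname{div}(K\varphi)=\operatorname{div}(\chi\zeta\omega)$. The field $\chi\zeta\omega$ vanishes at $\varrho=1$ and at $\varrho=\beta$, so the integral of $f$ is zero. On the obstacle surface, $f=\chi'(1)/r_j=(n-1)/r_j\geq1$. Since $\|\nabla f\|\leq C$, part 4 follows. ∎

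**Proof of (T1).** The control is always $\varphi(x)$ or $K(x)a$ with $\|a\|\leq1$. Hence $\|u\|\leq1$. The disturbance grows sublinearly, so the trajectory is bounded on each bounded time interval.

On an obstacle surface, the radial components of $d_E$ and $Ka$ vanish. The radial component of $\varphi$ is nonnegative everywhere. Near an obstacle we therefore have $\frac d{dt}\kappa(x_t)\geq-C'\kappa(x_t)$, with $C'$ depending on $E$, $x_{int}$ and the interval. By Grönwall's inequality, $\kappa(x_t)$ stays positive. ∎

Let $\Phi_\xi:F\to F$ be the map taking the initial position of a step to its final position, for a given starting time, heading $b$ and draw $\xi$. The argument above also applies backward in time to the field $d_E+Ka$. By Lemma 4.1(2) and Liouville's theorem, $\Phi_\xi$ is thus a volume-preserving $C^1$ bijection of $F$.

Let $s_0$ be a sufficiently large constant. Call a scale $s$ *$\sigma$-good* if
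$$s\geq s_0,\qquad\sigma\geq s^{-1/2},\qquad\Lambda_E(s^3R)\leq s,\qquad\Delta_E(s,s^3R)\leq\nu-\sigma. \tag{3}$$

In Sections 4.1.2–4.1.4, the scale is $\sigma$-good, and all estimates concern times at most $s^3R$ and points in $\mathcal B(0,s^3R)$. Section 4.1.5 checks that this window suffices. Within it, the robot's total speed is at most $2s$.

Every Retreat then ends in $F_{2\delta}$. Indeed, it lasts $4\delta$, and whenever $\kappa(x_t)\leq2\delta$ we have $\frac d{dt}\kappa(x_t)\geq1-2s\delta\geq1/2$.

#### 4.1.2 Entropy gain of one step

Put $\mu\triangleq s^{-8}$.

**Lemma 4.2.** *For $x\in F$ and $\|\xi\|\leq1$,*
$$\|\nabla_x\Phi_\xi(x)\|\leq2,\qquad\nabla_\xi\Phi_\xi(x)=s^{-5}\big(K(x)+O(s^{-3})\big). \tag{4}$$
*If $x\in F_{\delta/2}$, then $\Phi_\xi(x)$ has a density $P(x,\cdot)\leq\mu^{-n}$, and $P(x,\cdot)\geq1$ on $\mathcal B(\Phi_0(x),3\mu)$.*

**Proof.** The closed-loop field has Jacobian of norm at most $2s$, and $s\tau=s^{-3}$. So the transition matrices $J(t,t')$ of the linearized equation equal $I+O(s^{-3})$ during the step. The trajectory has length at most $2s^{-3}$, so $K(x_t)=K(x)+O(s^{-3})$. Measuring time from the start of the step,
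$$\nabla_x\Phi_\xi(x)=J(\tau,0),\qquad\nabla_\xi\Phi_\xi(x)=\frac1s\int_0^\tau J(\tau,t)K(x_t)\,dt.$$
This proves (4).

If $x\in F_{\delta/2}$, then $\|K(x)^{-1}\|\leq Cs^2$. The map
$$\xi\mapsto s^5K(x)^{-1}\big(\Phi_\xi(x)-\Phi_0(x)\big)$$
fixes $0$, and its derivative is within $C/s\leq1/2$ of $I$. It is therefore injective on the unit ball. By the contraction principle, its image contains $\mathcal B(0,1/2)$.

Hence the image of $\xi\mapsto\Phi_\xi(x)$ contains the ball of radius $cs^{-7}\geq3\mu$ about $\Phi_0(x)$. The singular values of $\nabla_\xi\Phi_\xi(x)$ lie in $[cs^{-7},2s^{-5}]$. On the image, the density thus lies in $[cs^{5n},Cs^{7n}]\subset[1,\mu^{-n}]$. ∎

For a density $p$ and a cube or collar $Q$, let $p_Q$ be the average of $p$ over $Q\cap F_\delta$, and put
$$\operatorname{osc}_Q(p)\triangleq\int_{Q\cap F_\delta}|p-p_Q|.$$
The next lemma is the main estimate.

**Lemma 4.3.** *Suppose the position before a step has a bounded density $p$ with bounded support. Let $p'$ be its density after the step, and let $D\triangleq H(p')-H(p)$. Then $D\geq0$ and, for every $L\geq s$,*
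$$\sum_{Q\in\mathcal Q_L}\operatorname{osc}_Q(p)\leq CL^{n+1}s^{20n}\sqrt D, \tag{5}$$
$$\int_{F\setminus F_\delta}p\leq C\big(\delta+s^{20n}\sqrt D\big). \tag{6}$$

**Proof.** *Part (i): Nearby points.* Let $p_\xi\triangleq p\circ\Phi_\xi^{-1}$. Since $\Phi_\xi$ preserves volume, $p'=\mathbb E_\xi[p_\xi]$ and $H(p_\xi)=H(p)$. In particular, $p'$ is again bounded with bounded support, and
$$D=\mathbb E_\xi\int p_\xi\log\frac{p_\xi}{p'}\geq0.$$
Pinsker's inequality states that $\|p_\xi-p'\|_{L^1}^2\leq2\int p_\xi\log(p_\xi/p')$. Define $g(x)\triangleq\mathbb E_\xi|p(x)-p'(\Phi_\xi(x))|$. A change of variables and Jensen's inequality give
$$\int_Fg=\mathbb E_\xi\|p_\xi-p'\|_{L^1}\leq\sqrt{2D}. \tag{7}$$

Let $x,x'\in F_{\delta/2}$ with $\|x-x'\|\leq\mu$. The segment between them lies in $F$, so $\|\Phi_0(x)-\Phi_0(x')\|\leq2\mu$. By Lemma 4.2, both $P(x,\cdot)$ and $P(x',\cdot)$ are at least $1$ on $\mathcal B(\Phi_0(x),\mu)$. Integrating $|p(x)-p(x')|\leq|p(x)-p'(y)|+|p(x')-p'(y)|$ over $y$ in this ball yields
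$$|p(x)-p(x')|\leq C\mu^{-n}\big(g(x)+g(x')\big). \tag{8}$$

*Part (ii): Chaining.* Let $Q$ be a cube of side $L$, or a collar, in which case put $L=1$. Let $Q^+$ be the set of points of $F$ within distance $4$ of $Q$.

Join $x,x'\in Q\cap F_\delta$ by a segment. Replace each portion inside a ball $\mathcal B(z_j,r_j+\delta)$ by a shortest arc on the boundary of that ball. The resulting path lies in $F_\delta$, stays within distance $3$ of $Q$, and has length at most $CL$.

Mark at most $CL/\mu$ points on the path with spacing at most $\mu/3$. Move each intermediate point by a uniformly random vector of norm at most $\mu/3$. Applying (8) to consecutive points and averaging gives
$$|p(x)-p(x')|\leq C\mu^{-n}\Big(g(x)+g(x')+L\mu^{-n-1}\int_{Q^+}g\Big).$$
Average over $x'$ and integrate over $x$. Since $\mu^{-2n-1}\leq s^{20n}$, we obtain
$$\operatorname{osc}_Q(p)\leq CL^{n+1}s^{20n}\int_{Q^+}g.$$
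The sets $Q^+$ have bounded overlap, both for the cubes and for the collars. Summing over those $Q$ that meet the support of $p$ and using (7) proves (5), and also
$$\sum_j\operatorname{osc}_{\mathcal C_j}(p)\leq Cs^{20n}\sqrt D. \tag{9}$$

*Part (iii): Mass near the obstacles.* Let $X$ have density $p$ and be independent of $\xi$. Since $\mathbb E[\xi]=0$, inequality (7) gives
$$\big|\mathbb E[\xi\cdot\varphi(\Phi_\xi(X))]\big|=\Big|\mathbb E_\xi\int(\xi\cdot\varphi)(p_\xi-p')\Big|\leq\sqrt{2D}.$$
On the other hand, integrating along the segment from $0$ to $\xi$ and using (4),
$$\varphi(\Phi_\xi(x))=\varphi(\Phi_0(x))+s^{-5}\big(\nabla\varphi(x)K(x)\xi+O(s^{-3})\big).$$
As $\mathbb E[\xi\xi^\top]=I/(n+2)$, the last two displays imply
$$\Big|\int_Ffp\Big|\leq C\big(s^5\sqrt D+s^{-3}\big). \tag{10}$$
Lemma 4.1(4) gives $|\int_{\mathcal C_j\cap F_\delta}f|\leq C\delta$, and $|\mathcal C_j\cap F_\delta|\geq c$. Therefore
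$$\Big|\int_{\mathcal C_j\cap F_\delta}fp\Big|\leq C\operatorname{osc}_{\mathcal C_j}(p)+C\delta\int_{\mathcal C_j\cap F_\delta}p.$$
Sum over $j$ and use (9) and (10). This bounds $\int_{F\setminus F_\delta}fp$ by $C(\delta+s^{20n}\sqrt D)$. Since $f\geq1/2$ on $F\setminus F_\delta$, inequality (6) follows. ∎

#### 4.1.3 Homing

We first bound the mean progress of one leg.

**Lemma 4.4.** *From any starting point in $F$, the displacement $Z$ of a leg with direction $v$ satisfies $\mathbb E[v\cdot Z]\geq(\sigma-C/s)h$.*

**Proof.** Let $X_k$ be the position after $k$ steps, and let $p_k$ be its density for $k\geq1$. The Retreat ensures $X_0\in F_{2\delta}$. Hence $p_1\leq\mu^{-n}$ and $H(p_1)\geq-8n\log s$. The density $p_N$ is supported in a ball of radius $2sh$, so $H(p_N)\leq C\log s$. With $D_k\triangleq H(p_{k+1})-H(p_k)$, the Cauchy–Schwarz inequality gives
$$\sum_{k=1}^{N-1}\sqrt{D_k}\leq\sqrt{CN\log s}\leq Ns^{-24n}. \tag{11}$$

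Let $I_k$ be the time interval of the step from $X_k$ to $X_{k+1}$, and define
$$G_k(x)\triangleq v^\top K(x)v+\frac1\tau\int_{I_k}v\cdot d_E(t,x)\,dt.$$
Then $|G_k|\leq2s$. During the step, the robot travels at most $2s^{-3}$, and $b+\xi/s$ is within $2/s$ of $v$. Consequently,
$$v\cdot(X_{k+1}-X_k)\geq\tau\big(G_k(X_k)-C/s\big). \tag{12}$$

For $Q\in\mathcal Q_s$, the set $Q\cap(F\setminus F_\delta)$ has volume at most $C\delta s^n$. Lemma 4.1(3) and condition (3) then give
$$\int_{Q\cap F_\delta}G_k\geq(\sigma-C/s)s^n\geq(\sigma-C/s)\,|Q\cap F_\delta|,$$
where the last step uses $\sigma\geq C/s$. Replace $p_k$ by its average on each $Q\cap F_\delta$ and apply Lemma 4.3 with $L=s$:
$$\begin{aligned}\mathbb E[G_k(X_k)]&\geq(\sigma-C/s)\int_{F_\delta}p_k-2s\sum_{Q\in\mathcal Q_s}\operatorname{osc}_Q(p_k)-2s\int_{F\setminus F_\delta}p_k\\&\geq\sigma-C/s-Cs^{21n+2}\sqrt{D_k}.\end{aligned}$$

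Insert this into (12) and sum over $k$. By (11), the terms containing $D_k$ total at most $Cs^{2-3n}h\leq h/s$. The Retreat and the first step move the robot by at most $2s(4\delta+\tau)\leq h/s$. This proves the lemma. ∎

A standard exponential drift argument turns mean progress into a tail bound.

**Lemma 4.5.** *There is a constant $C_1$ such that $\sigma'\triangleq\sigma-C_1/s\geq1/s$ has the following property. If Home$(y)$ starts at $x\in F$ and runs for a fixed time $t\geq\|x-y\|/\sigma'$, then it ends in $\mathcal B(y,\ell)$ with probability at least $1-e^{-2s}$.*

**Proof.** Let $A_i$ be the distance to $y$ after $i$ legs, and put $\lambda\triangleq1/(s^3h)$. A leg has displacement $\|Z\|\leq2sh$, so $\lambda|A_{i+1}-A_i|\leq2s^{-2}$.

If $A_i\geq s^3h$, then
$$A_{i+1}\leq A_i-v\cdot Z+\frac{\|Z\|^2}{2A_i}\leq A_i-v\cdot Z+\frac{2h}s.$$
Condition on the first $i$ legs. Lemma 4.4 and the inequality $e^z\leq1+z+z^2$ for $|z|\leq1$ show that the conditional mean of $e^{\lambda(A_{i+1}-A_i)}$ is at most
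$$1-s^{-3}(\sigma-C/s)+4s^{-4}\leq e^{-\lambda h\sigma'}$$
for a suitable $C_1$. Condition (3) gives $\sigma'\geq1/s$.

If $A_i<s^3h$, then $e^{\lambda A_{i+1}}\leq e^2$. Combining the two cases,
$$\mathbb E[e^{\lambda A_{i+1}}]\leq e^{-\lambda h\sigma'}\,\mathbb E[e^{\lambda A_i}]+e^2.$$
Since $\lambda h\sigma'\geq s^{-4}$, iteration yields $\mathbb E[e^{\lambda A_i}]\leq e^{\lambda(A_0-ih\sigma')}+Cs^4$.

Take $i=\lfloor t/h\rfloor$. Then $A_0-ih\sigma'\leq h$, and the final distance is at most $A_i+2sh$. As $\lambda\ell\geq s^2/2$, Markov's inequality bounds the failure probability by $Cs^4e^{-s^2/2}\leq e^{-2s}$. ∎

#### 4.1.4 Search

Homing has accuracy $\ell$, which is far larger than the goal. The next lemma finds a whole ball of that size from which dithering alone reaches the goal with polynomially small probability.

**Lemma 4.6.** *For every end time $t_1\geq M\tau$, there are $k_*\in\{1,\dots,M\}$ and $y_*\in\mathcal B(0,M/2)$ with the following property. From any $x\in F_{2\delta}\cap\mathcal B(y_*,\ell+2)$ at time $t_1-k_*\tau$, running Step$(0)$ $k_*$ times ends in $\mathcal X_G$ with probability at least $cM^{-n}$.*

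**Proof.** *Part (i): Time reversal.* Define $w_k(x)$ so that $|\mathcal X_G|\,w_k(x)$ is the probability of ending in $\mathcal X_G$ after running Step$(0)$ $k$ times from $x$ at time $t_1-k\tau$. Then $w_0$ is the uniform density on $\mathcal X_G$, and
$$w_k=\mathbb E_\xi[w_{k-1}\circ\Phi_\xi],$$
where $\Phi_\xi$ is the step starting at time $t_1-k\tau$.

The inverse of $\Phi_\xi$ is the step map with draw $-\xi$ for the reversed disturbance $-d_E(t_1-t,x)$. Since $-\xi$ and $\xi$ have the same law, $w_k$ is the density obtained from $w_{k-1}$ by one step in the reversed environment. That environment is incompressible, is tangent to the obstacles and obeys the same bounds. So Lemma 4.3 applies to it.

*Part (ii): A flat cube.* The densities $w_0,\dots,w_M$ are supported in $\mathcal B(0,1+2sM\tau)\subset\mathcal B(0,M/4)$. Thus $H(w_M)-H(w_0)\leq C\log s$. For some $k_*$, the gain $D\triangleq H(w_{k_*})-H(w_{k_*-1})$ is at most $C(\log s)/M$, and so $\sqrt D\leq s\ell^{-3n}$.

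Put $w\triangleq w_{k_*-1}$, $L\triangleq4\ell$, and $m_Q\triangleq\int_{Q\cap F_\delta}w$ for $Q\in\mathcal Q_L$. By (6), $\sum_Qm_Q\geq1/2$. By (5),
$$\sum_Q\operatorname{osc}_Q(w)\leq Cs^{20n+1}\ell^{1-2n}\leq\frac1{16}\Big(\frac\mu L\Big)^n,$$
where the last inequality holds because $\ell^{n-1}\geq\ell\geq Cs^{28n+1}$.

Hence the cubes with $\operatorname{osc}_Q(w)>\frac12(\mu/L)^nm_Q$ have total mass at most $1/8$. At most $(M/L)^n$ cubes meet the support of $w$, so the cubes with $m_Q<\frac18(L/M)^n$ also have total mass at most $1/8$. Some cube $Q$ belongs to neither family. Since $w_Q\geq m_Q/L^n$, it satisfies
$$w_Q\geq\tfrac18M^{-n},\qquad\operatorname{osc}_Q(w)\leq\tfrac12\mu^nw_Q.$$
Let $y_*$ be its center. Then $\|y_*\|\leq M/4+\sqrt nL\leq M/2$.

*Part (iii): A pointwise bound.* A step moves the robot by at most $2s^{-3}\leq\delta$. From any $x\in F_{2\delta}\cap\mathcal B(y_*,\ell+2)$, it therefore ends in $Q\cap F_\delta$. By Lemma 4.2,
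$$w_{k_*}(x)=\int P(x,y)w(y)\,dy\geq w_Q-\mu^{-n}\operatorname{osc}_Q(w)\geq\tfrac1{16}M^{-n}.$$
Multiplying by $|\mathcal X_G|$ completes the proof. ∎

The robot does not know $(y_*,k_*)$, but it can afford to guess them.

**Lemma 4.7.** *Suppose an epoch starts at $x\in F$ with $\|x\|\leq R$. With probability at least $1-e^{-s}$, the robot visits $\mathcal X_G$ during the epoch and within time $\|x\|/\sigma'+R/s$ of its start.*

**Proof.** We have $\|x\|/\sigma'\leq sR$. By Lemma 4.5, the cruise ends in $\mathcal B(0,\ell)$ by time $\|x\|/\sigma'$, except with probability $e^{-2s}$.

Consider an attempt that starts in $\mathcal B(0,2M)$, and condition on the past. The end time of the attempt is then fixed. So the pair $(y_*,k_*)$ of Lemma 4.6 is fixed before $(y,k)$ is drawn.

For every $(y,k)$, the initial distance to $y$ is at most $3M$, and homing lasts at least $3sM\geq3M/\sigma'$. Except with probability $e^{-2s}$, homing ends in $\mathcal B(y,\ell)$. In that case the Retreat ends in $F_{2\delta}\cap\mathcal B(y,\ell+1)$. The attempt then ends within distance $M+\ell+1+2sM\tau\leq2M$ of the origin.

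The event $\{k=k_*,\ \|y-y_*\|\leq1\}$ has probability $M^{-n-1}$. By Lemma 4.6, the attempt therefore ends in $\mathcal X_G$ with conditional probability at least $cM^{-2n-1}\geq M^{-2n-2}$.

It follows that the probability that the cruise fails, that some attempt starts outside $\mathcal B(0,2M)$, or that all attempts miss the goal is at most
$$(1+M^{2n+3})e^{-2s}+(1-M^{-2n-2})^{M^{2n+3}}\leq e^{-s}.$$
Finally, the search lasts at most $4sM\cdot M^{2n+3}\leq R/s$. ∎

#### 4.1.5 Proof of (T2)–(T4)

Let $s_i$ be the scale of epoch $i$, so that $s_{i+1}=s_i^2$. An epoch of any scale $s\geq2$ lasts at most $sR+R/s\leq2s^{q+1}$. By induction, epoch $i$ ends by time $3s_i^{q+1}$.

*Part (i): The window.* Suppose $s=s_i$ is $\sigma$-good. Up to time $s^3R$, the speed is at most $2s$ as long as the robot remains in $\mathcal B(0,s^3R)$. This includes the earlier epochs.

If $i=1$, the epoch starts in $\mathcal B(0,R)$ by Line 1. If $i\geq2$, then $\|x_{int}\|\leq\sqrt R$, and the epoch starts within distance $\sqrt R+6s^{(q+3)/2}\leq R$ of the origin. In both cases it ends by time $3sR$, and every realization stays in $\mathcal B(0,5s^2R)$. All points at which Lemmas 4.2–4.7 use (3) are within distance $M$ of this ball. They therefore lie in the window, and Lemma 4.7 applies.

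*Part (ii): Summing over epochs.* Suppose all scales $s\geq s_*$ are $\sigma$-good, where $s_*$ is an integer. Let $m$ be the first index with $s_m\geq s_*$. Lemma 4.7 and (T1) give
$$P\big(t_E>3s_i^{q+1}\big)\leq e^{-s_i}\qquad\text{for all }i\geq m. \tag{13}$$

If $m=1$, then $s_1^q\leq2^q\|x_{int}\|$. Since $s_*^{-1/2}\leq\sigma\leq1$, Lemma 4.7 also gives
$$P\Big(t_E>(1+Cs_*^{-1/2})\frac{\|x_{int}\|}\sigma\Big)\leq e^{-s_1}. \tag{14}$$
If $m\geq2$, then $s_m\leq s_*^2$, so epoch $m$ ends by time $3s_*^{2q+2}$.

In either case, the contribution of later arrivals to $\mathbb E[t_E]$ is at most $\sum_{i\geq m}3s_i^{2q+2}e^{-s_i}\leq1$. Hence
$$\mathbb E[t_E]\leq(1+Cs_*^{-1/2})\frac{\|x_{int}\|}\sigma+4s_*^{2q+2}. \tag{15}$$

*Part (iii): Conclusions.* Recall that $s^3R=s^{q+3}$. By Assumption 2.3, for each $\sigma\in(0,\nu-\Delta_E)$ all sufficiently large scales are $\sigma$-good. So (13) and $s_{i+1}=s_i^2$ prove (T2).

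For (T3), apply (14) and (15) with some $\tilde\sigma\in(\sigma,\nu-\Delta_E)$ in place of $\sigma$. Choose $s_*$ so large that $(1+Cs_*^{-1/2})/\tilde\sigma<1/\sigma$. For large $\|x_{int}\|$ we have $m=1$, and the additive term in (15) is absorbed. Since $s_1\geq\|x_{int}\|^{1/q}$, (T3) follows.

For (T4), note that a cube of side $s$ is covered by the cubes of $\mathcal Q_L$ that it contains, up to a volume fraction $2nL/s$. Thus $\Delta_E(s,\infty)\leq\Delta+2n\Lambda L/s$. Take
$$\sigma=\frac{\nu-\Delta}{1+\varepsilon/3},\qquad s_*=\Big\lceil C_2\Big(\frac{\Lambda L}{\varepsilon(\nu-\Delta)}\Big)^2\Big\rceil.$$
For a large constant $C_2$, all scales $s\geq s_*$ are $\sigma$-good, and the factor $1+Cs_*^{-1/2}$ in (15) is at most $1+\varepsilon/3$. Since $(1+\varepsilon/3)^2\leq1+\varepsilon$, this proves (T4). ∎

### 4.2 Proof of Corollary 3.2

The first claim follows by integrating (T1) and (T2) over environments and initial states.

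For the Gaussian field, constants may depend on its law, and we may assume $\alpha\leq1$. The Borell–TIS inequality [1, Theorem 2.1.1] states that the supremum of an almost surely bounded centered Gaussian process has finite mean and a Gaussian upper tail. Apply it to the components of $\pm(d_E-\bar d)$ and their first derivatives on each unit space-time cube. By stationarity and the Borel–Cantelli lemma, the $C^1$ norm of $d_E$ on a window of size $W$ is almost surely at most a random multiple of $\sqrt{\log W}$. This gives the growth condition.

At a fixed time, the average of $d_E$ over a cube of side $L$ is Gaussian, with mean $\bar d$ and covariance $O(L^{-\alpha})$. It differs from $\bar d$ by more than $L^{-\alpha/4}$ with probability at most $C\exp(-cL^{\alpha/2})$.

Fix an integer $m$. The window of size $L^m$ contains polynomially many cubes of $\mathcal Q_L$ and times in $L^{-1}\mathbb Z$. By the Borel–Cantelli lemma, almost surely none of these deviations occurs for large $L$. Between grid times, the averages change by at most a random multiple of $L^{-1}\sqrt{\log L}$. Therefore $\Delta_E\leq\|\bar d\|$ almost surely. ∎

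### 4.3 Proof of Theorem 3.3

Let $v\triangleq x_{int}/\|x_{int}\|$.

**Proof of (T5).** Under $d_E=\Delta v$, every control satisfies $v\cdot\dot x_t\geq\Delta-1$. Arrival requires $v\cdot x_t\leq r_0$, and the claim follows. ∎

Define a matrix field $U$ by the formula for $K$ in (2), with $z_j=0$, $r_j=1$, and a smooth profile $\chi$ equal to $1$ on $[0,3]$ and to $0$ on $[4,\infty)$. The divergence computation in Lemma 4.1 holds for every profile. So $Ua$ is divergence-free for all $a$. Moreover, $U=I$ on $\mathcal B(0,3)$ and $U=0$ outside $\mathcal B(0,4)$.

**Proof of (T6).** Let $\bar x_t$ be the trajectory of the policy under the constant disturbance $2v$. It never arrives, because $v\cdot\dot{\bar x}_t\geq1$. Now set
$$d_E(t,x)\triangleq2U(x-\bar x_t)v.$$
This field equals $2v$ within distance $3$ of $\bar x_t$. The policy therefore receives the same observations and again follows $\bar x_t$. The field and its Jacobian are bounded by $C$. At each time its support has volume at most $C$, so $\Delta_E(L,\infty)\leq CL^{-n}$. ∎

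**Proof of (T7).** Let $\gamma_0=\gamma_1=0$, and let $\gamma_2,\gamma_3,\dots$ be independent and uniform on $\mathcal B(0,L)$. During $[k,k+1]$, let $\gamma_t$ move along the segment from $\gamma_k$ to $\gamma_{k+1}$. Use a fixed $C^1$ time profile with zero derivative at both ends, so that $\|\dot\gamma_t\|\leq CL$. Set
$$d_E(t,x)\triangleq U(x/L)\dot\gamma_t,\qquad Y_t\triangleq x_t-\gamma_t.$$
Then $\dot Y_t=u_t$ whenever $\|x_t\|\leq3L$.

A planner that knows the future takes $k=\lceil3L/2\rceil\leq2L$, steers $Y$ straight to $-\gamma_k$, and waits. Throughout, $\|x_t\|\leq2L$, and $x_k=0$.

Now consider a policy that knows only the past. It cannot arrive during $[0,1]$. Suppose it is in $\mathcal X_G$ at a time $t\in[k,k+1]$ with $k\geq1$. Then $\|Y_t+\gamma_t\|\leq1$. Tracing the trajectory backward for at most two time units gives $\|Y\|\leq L+3$ and $\|x\|\leq2L+3<3L$. Hence $\|Y_{k-1}-Y_t\|\leq2$. The segment $[\gamma_k,\gamma_{k+1}]$ must therefore pass within distance $3$ of the point $z\triangleq-Y_{k-1}$. This point is independent of $(\gamma_k,\gamma_{k+1})$.

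Given $z$ and $\gamma_k$, this forces $\gamma_{k+1}$ into a cone with apex $\gamma_k$ and solid angle at most $C\|z-\gamma_k\|^{1-n}$. So the conditional probability is at most $C\|z-\gamma_k\|^{1-n}$. For $k=1$, this is at most $CL^{1-n}$, because $\|z\|=L/2$. For $k\geq2$, averaging over $\gamma_k$ gives the same bound.

A union bound yields $P(t_E\leq m)\leq CmL^{1-n}$ for every positive integer $m$. Together with $t_E\geq1$, this gives $\mathbb E[t_E]\geq cL^{n-1}$. ∎

## 5. Conclusion

We have shown that one randomized policy solves Zermelo's navigation problem in every incompressible environment with slow growth, small mean drift and separated spherical obstacles. It is always safe and arrives almost surely. Without obstacles, its asymptotic worst-case speed equals that of a planner with a perfect forecast, so ignorance of the flow costs only a lower-order delay. Open questions include the optimal degree of that delay, the optimal speed among obstacles, and the extension to vehicles with bounded turning rate.
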